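# Influence at Scale Without Small Diameter: Near-Linear Work and Polylogarithmic Rounds on Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lucier, Oren and Singer gave a MapReduce algorithm that estimates influence in the independent cascade model within a factor $1\pm\epsilon$. It uses $\tilde O(m^{3/2}/\epsilon^2)$ memory, and its polylogarithmic round bound assumes that cascades have polylogarithmic diameter. For symmetric (undirected) networks we remove this assumption and reduce both work and memory to $\tilde O(m+n/\epsilon^2)$. For general directed networks our round bound counts only the one-way steps of a cascade, and the memory stays within the earlier bound, both up to polylogarithmic factors. The main tool is a sampler whose cascades share most of their randomness, yet have nearly the variance of independent samples.

## 1. INTRODUCTION

Predicting how far information will travel is a basic step in the analysis of social networks. In the independent cascade model [13], the quantity to predict is the expected number of vertices that a seed set infects. It is usually estimated by simulation, and on large networks the simulations must be distributed.

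**The cost of long cascades.** For a network with $n$ vertices and $m$ edges, Lucier, Oren and Singer [14] showed that simulations of total size $\tilde O(n/\epsilon^2)$ give a $(1\pm\epsilon)$ estimate (their Theorem 3 and Proposition 4). They run the simulations by breadth-first search, using $\tilde O(m^{3/2}/\epsilon^2)$ tuples. This takes one round per step of a cascade. Their MapReduce guarantee (Proposition 7) therefore assumes that every cascade has polylogarithmic diameter, and they leave its removal open.

The assumption matters even in undirected networks. There, one cascade of any length can be found by a fast connectivity computation. But an estimate may need about $n/\epsilon^2$ cascades, and each connectivity computation reads the whole graph. One method is frugal but slow, and the other is fast but quadratic.

*Can the simulations be frugal and fast at the same time?*

**Main Results.** We show that they can in symmetric networks, and we obtain this from a theorem about all networks. Split the interaction between two vertices into a symmetric part, called a *link*, and a one-way remainder, called an *arc*. Let $D$ be a high-probability bound on the number of arcs needed to reach any infected vertex, where links may be used freely. Let $\Delta$ be the largest total probability of the arcs entering a vertex. Section 2 gives the exact definitions.

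**Theorem 1.** *Given any network, a nonempty seed set $S$ and $\epsilon\in(0,1/2]$, algorithm SharedInfEst has the following guarantee with probability $1-O(1/n)$. It returns a value in $(1\pm\epsilon)h_G(S)$, where $h_G(S)$ is the expected final number of infected vertices, using*

$$\tilde O\big(m+\min\{1+\Delta,\sqrt m\}\cdot n/\epsilon^2\big)\ \text{ work and }\ (D+1)\cdot\mathrm{polylog}(n/\epsilon)\ \text{ parallel time.}$$

*The same bounds hold for total memory and rounds in MapReduce, with memory $(m+n)^\gamma$ per machine for any fixed $\gamma>0$. The algorithm is not given $D$. On a symmetric network, $D=\Delta=0$.*

The table omits polylogarithmic factors and assumes $n=O(m)$.

| Method | Networks | Rounds | Total memory |
|---|---|---|---|
| Breadth-first search [14] | all | cascade length | $m^{3/2}/\epsilon^2$ |
| Connectivity for each sample | symmetric | $1$ | $mn/\epsilon^2$ |
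| Theorem 1 | symmetric | $1$ | $m+n/\epsilon^2$ |
| Theorem 1 | all | $D+1$ | $m+\min\{1+\Delta,\sqrt m\}\,n/\epsilon^2$ |

Any bound on the diameter of cascades also bounds $D$, so Theorem 1 covers the setting of [14]. It settles their question for symmetric networks, and for all networks with polylogarithmic $D$. It does not settle it for all directed networks: when no edge is reciprocated, $D$ is the usual cascade length. Section 5 explains this limitation and shows that the work bound for symmetric networks is optimal up to logarithms for fixed $\epsilon<1/3$.

### 1.1 Related work

Nguyen et al. [16] reduced the total size of the simulations in [14] by polylogarithmic factors. Sadeh et al. [19] and Spaeh et al. [22] bound the number of samples in terms of the number of diffusion steps. Feng, Fu and Guo [5] approximate two-terminal reliability in time $\tilde O(nm/\epsilon^2)$, or $\tilde O(m+n^2/\epsilon^2)$ in undirected graphs, by reusing samples in sequential searches. We know of no earlier algorithm that combines polylogarithmic rounds with near-linear memory on all symmetric networks.

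Our first step contracts well-connected pairs, as in [5], and its analysis follows the sampling arguments of [6, 11]. With standard sampling, this step already gives sequential time $\tilde O(m+n/\epsilon^2)$ on symmetric networks. Our contribution is to reach that bound in polylogarithmic parallel time.

The recursion tree borrows from Karger's unreliability estimator [10] and Eppstein's offline reduction by contraction and deletion [4]. Lemma 3 is a weighted variant of the revealment theorem of Schramm and Steif [20], proved with a noise-stability potential of the kind used in [3]. Lemma 5 uses the cluster fluctuation method of Aizenman, Kesten and Newman [1], in a martingale form similar to Hutchcroft's [8].

## 2. PRELIMINARIES

Let $G=(V,E,\mathbf w)$ be a directed network with $n\ge2$ vertices and $m\ge1$ edges. Put $L=\lceil\log_2(n/\epsilon)\rceil$. The notation $\tilde O$ hides powers of $L$.

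**The independent cascade model.** The vertices of $S$ start infected. Each newly infected vertex $u$ has one independent chance to infect each uninfected $v$, and succeeds with probability $w_{uv}$. Absent edges have weight zero. We write $I$ for the final infected set, so $h_G(S)=\mathbb E|I|$. The network is *symmetric* if $w_{uv}=w_{vu}$ for all pairs.

**Links and arcs.** For each pair with $w_{uv}\ge w_{vu}$, create an undirected link $e=\{u,v\}$ of probability $p_e=w_{vu}$. Also create an arc $u\to v$ of probability $r_{uv}=(w_{uv}-p_e)/(1-p_e)$, with $r_{uv}=0$ if $p_e=1$. Omit objects of probability zero, and make the others *live* independently.

A breadth-first search from $S$ in the live graph tests each pair at most once, and the test from $u$ to $v$ succeeds with probability $w_{uv}$. Its layers therefore have the law of the cascade; this is a standard coupling [15]. We may thus take $I$ to be the set reachable from $S$.

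The *one-way depth* of a realization is the least $d$ such that every vertex of $I$ is reached by a live path with at most $d$ arcs. It is at most the number of breadth-first steps. Let $D$ be the least integer for which the one-way depth exceeds $D$ with probability at most $(\epsilon/n)^4$. Put

$$\Delta=\max_v\sum_u r_{uv},\qquad \beta=\min\{1+\Delta,\sqrt m\}.$$

**The computational model.** We use a CRCW PRAM with unit-cost real arithmetic and uniform random numbers. Sorting, prefix sums, connected components, bridges, rooting of forests and subtree sums take near-linear work and polylogarithmic time; see [23] for the graph routines. The same holds for batches of dictionary operations [18].

## 3. SAMPLING METHODS

We place the cascades at the leaves of a 4-ary tree and decide the links gradually on the way down. A link decided near the root is shared by many cascades. Sharing saves work but adds variance.

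Suppose that a fraction $z$ of the randomness is still undecided at some node. We show that its contribution to the variance grows at most like $1/z^2$. We also show that the part of the graph that needs further processing shrinks like $z^2$. The exponents match. So we can halve $z$ and branch four ways, keeping both the work and the variance per level under control.

### 3.1 Redundant links

Let $k=6L$ and $p'_e=1-(1-p_e)^{1/k}$. Then $p_e\le kp'_e$. The live links are distributed as the union of $k$ independent *thin graphs*, each containing link $e$ with probability $p'_e$. Let $s_e$ be the probability that the ends of $e$ are disconnected in a thin graph.

Draw $O(L)$ thin graphs. Call $e$ *strong* if its ends are disconnected in at most $3/8$ of them, and *weak* otherwise. By Hoeffding's inequality, with probability at least $1-1/n$ every strong link has $s_e\le1/2$ and every weak link has $s_e\ge1/4$. We condition on this event. Weak links have $p_e<1$.

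Now reset $p_e=1$ on strong links. Except with probability $m2^{-k}\le(\epsilon/n)^4$, the ends of all strong links were already joined by live links. In that case the reset changes neither $I$ nor the one-way depth.

From here on we work in the modified network, and write $a_v=\mathbb P[v\in I]$ and $h=\sum_v a_v$. Then

$$0\le h-h_G(S)\le\epsilon/8. \tag{1}$$

**Lemma 2.** *Summing over weak links $e=\{u,v\}$, we have $\sum_e p_e\le4kn$ and $\sum_e p_e(a_u+a_v)\le22kh$.*

*Proof.* Fix $W\subseteq V$ and expose the links inside $W$ one at a time in a thin graph. Link $e$ merges two components with probability at least $p'_es_e$, and there are fewer than $|W|$ merges. Hence the weak links inside $W$ have total probability at most $4k|W|$. Taking $W=V$ proves the first claim. Taking $W=\{v:a_v\ge\theta\}$ and integrating over $\theta\in(0,1)$ gives

$$\sum_e p_e\min\{a_u,a_v\}\le4kh.$$

So the links whose two values $a_u,a_v$ are within a factor of 4 contribute at most $20kh$ to the second sum.

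For the rest, fix $v$ and list the weak links $e_i=\{u_i,v\}$ with $a_{u_i}>4a_v$. Suppose the list is nonempty, so $v\notin S$. Let $B_i$ be the event that $e_i$ is the first live link in the list. The vertex $u_i$ is reached without using $v$ with probability at least $a_{u_i}-a_v\ge\frac34a_{u_i}$, independently of $B_i$. Therefore

$$a_v\ge\tfrac34\sum_i\mathbb P[B_i]\,a_{u_i}.$$

It follows that $a_v>0$ and $\sum_i\mathbb P[B_i]\le1/3$, and so $\mathbb P[B_i]\ge\frac23p_{e_i}$. Substituting gives $\sum_i p_{e_i}a_{u_i}\le2a_v$. Summing over $v$, these links contribute at most $\frac54\cdot2h\le2kh$. □

### 3.2 Sharing randomness among cascades

The sampler Share$(T,b)$ takes a number $T=4^J$, with $1\le J=O(L)$, and positive numbers $b_v$ that are meant to bound $a_v$ from above. For a weak link $e=\{u,v\}$ and $0\le j<J$, define

$$\delta_e=\min\{1,b_u+b_v\},\qquad y_{e,j}=\sqrt{4^{J-j}\delta_e},\qquad z_{e,j}=2y_{e,j}^2+4y_{e,j}.$$

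Put $z_{e,J}=0$ and $P=\sum_{e\text{ weak}}p_e\delta_e$.

Dropping subscripts, let $p^+$ and $p^-$ be obtained by multiplying and dividing the odds $p/(1-p)$ by $1+z$. Explicitly,

$$p^+-p=\frac{p(1-p)z}{1+pz},\qquad p-p^-=\frac{p(1-p)z}{1+(1-p)z}. \tag{2}$$

Represent the link by a uniform $U_e\in(0,1)$, so that it is live when $U_e\le p$. Its *status at depth $j$* is *open* if $U_e\le p^-$, *closed* if $U_e>p^+$, and *undecided* otherwise. The intervals $(p^-,p^+]$ shrink as $j$ grows, and they are empty at depth $J$. By (2), an undecided link is live with conditional probability

$$\frac{1+pz}{2+z},\qquad\text{which is at most }\tfrac23\text{ when }z\le1. \tag{3}$$

**The sampler.** Take a complete 4-ary tree of depth $J$. The root receives all weak links.

1. A node at depth $j$ draws the depth-$j$ status of each link it receives, using fresh randomness and conditioning on the status at its parent, if any.
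2. It passes some of the undecided links to all four children and *releases* the others. This choice may depend only on the statuses drawn on its path from the root.
3. Each leaf independently draws the state of every arc, and of every link released by its ancestors, conditioning on that link's last status.

Along one root-to-leaf path, this amounts to inspecting a single family of independent uniforms $U_e$. Each leaf therefore holds a correctly distributed cascade. The results of this section hold for every release rule; we choose one in Section 4.

To bound the variance, consider a real function $f$ of independent nonconstant bits. Let $\chi_e$ be bit $e$ normalized to mean 0 and variance 1, and let $\hat f(A)=\mathbb E[f\prod_{e\in A}\chi_e]$.

**Lemma 3.** *Suppose a decision tree computes $f$ and reads bit $e$ with probability at most $\delta_e$. If $y_e>0$ and $\delta_e\le\theta y_e^2$ for every $e$, then*

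$$\sum_{A\ne\emptyset}\hat f(A)^2\prod_{e\in A}(1+y_e)^{-2}\le\theta\,\mathrm{Var}f.$$

*Proof.* Write $\sigma^A=\prod_{e\in A}(1+y_e)^{-1}$. For $e\in A$, define a random variable $c_e(A)$ as follows. If the tree reads $e$ before any other member of $A$, then $c_e(A)=\hat g(A)$, where $g$ is the restriction of $f$ to the unread bits just before $e$ is read. Otherwise $c_e(A)=0$.

Consider the potential $\Psi(g)=\sum_A\sigma^A\hat g(A)^2$. Reading $e$ replaces $\hat g(A)$, for $e\notin A$, by $\hat g(A)+\chi_e\hat g(A\cup\{e\})$. The expected increase in $\Psi$ is therefore $y_e\sum_{A\ni e}\sigma^A\hat g(A)^2$. The potential starts at a value of at least $(\mathbb Ef)^2$ and ends at $f^2$. Hence

$$\sum_A\sigma^A\sum_{e\in A}y_e\,\mathbb E[c_e(A)^2]\le\mathrm{Var}f. \tag{4}$$

Fix $A\ne\emptyset$. Runs that read no member of $A$ contribute zero to $\hat f(A)$, so $\hat f(A)=\sum_{e\in A}\mathbb E\,c_e(A)$. Also $(\mathbb E\,c_e(A))^2\le\delta_e\mathbb E[c_e(A)^2]$. By Cauchy–Schwarz,

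$$\hat f(A)^2\le\Big(\sum_{e\in A}\frac{\delta_e}{y_e}\Big)\sum_{e\in A}y_e\mathbb E[c_e(A)^2]\le\theta\Big(\sum_{e\in A}y_e\Big)\sum_{e\in A}y_e\mathbb E[c_e(A)^2].$$

Multiply by $(\sigma^A)^2$, use $\sigma^A\sum_{e\in A}y_e\le1$, and sum using (4). □

**Corollary 4.** *Suppose $b_v\ge a_v$ for all $v$. For any real function $f$ of the infected set, its average over the leaves of Share$(T,b)$ has mean $\mathbb Ef(I)$ and variance at most $(J+1)\mathrm{Var}f(I)/T$.*

*Proof.* Take two leaves whose last common ancestor has depth $j<J$. Given the information $\mathcal G$ drawn down to that ancestor, they are independent and identically distributed. Their covariance is thus $\mathrm{Var}\,\mathbb E[f\mid\mathcal G]$.

Couple one of the leaves with the uniforms $U_e$, and let $\mathcal F_j$ contain the statuses of all weak links at all depths up to $j$. Then $\mathcal G\subseteq\mathcal F_j$, so the covariance is at most $\mathrm{Var}\,\mathbb E[f\mid\mathcal F_j]$.

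By (2), the expected conditional variance of a link's bit given $\mathcal F_j$ is

$$\frac{(p-p^-)(p^+-p)}{p^+-p^-}=p(1-p)\frac z{2+z}.$$

So the independent centered variables $\mathbb E[\chi_e\mid\mathcal F_j]$ have variance $2/(2+z)=(1+y_{e,j})^{-2}$. Consequently

$$\mathrm{Var}\,\mathbb E[f\mid\mathcal F_j]=\sum_A\hat f(A)^2\prod_{e\in A}(1+y_{e,j})^{-2},$$

where $A$ ranges over nonempty sets of weak links.

Exploration from $S$ computes $f$, and reads link $\{u,v\}$ with probability at most $a_u+a_v$. Apply Lemma 3 with $\theta=4^{j-J}$, giving each arc $\delta_e=1$ and $y_e=\theta^{-1/2}$. The covariance is then at most $4^{j-J}\mathrm{Var}f$. This bound also holds for a leaf paired with itself, with $j=J$. At most a $4^{-j}$ fraction of the ordered pairs of leaves meet at depth $j$. Summing over $j$ proves the claim. □

We next bound the part of the graph that remains hard. Call a link $e$ *active* if it is undecided and its ends are joined by a path of other links that are not closed, but by no path of open links. Write $\mathrm{logit}(q)=\ln(q/(1-q))$.

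**Lemma 5.** *In a loopless multigraph on at most $n$ vertices, assign statuses independently using thresholds $0<p_e^-<p_e^+<1$. Put $d_e=p_e^+-p_e^-$. The expected number of active links is at most*

$$4\log_2n\sum_e d_e\big(\mathrm{logit}\,p_e^+-\mathrm{logit}\,p_e^-\big).$$

*Proof.* Keep each link $e$ independently with probability $q_e$. Let $\kappa(q)$ be the expected number of components, and let $\tau_e(q)$ be the probability that the ends of $e$ are connected without $e$. Then $\partial\kappa/\partial q_e=\tau_e-1$. With $\phi(t)=\kappa(p^-+td)$, the expected number of active links is

$$\sum_e d_e\big(\tau_e(p^+)-\tau_e(p^-)\big)=\phi'(1)-\phi'(0)=\int_0^1\phi''(t)\,dt. \tag{5}$$

Fix $t$ and put $q=p^-+td$. Let $X_e=d_e/q_e$ if $e$ is kept, and $X_e=-d_e/(1-q_e)$ otherwise. This variable has mean zero and variance $\nu_e=d_e^2/(q_e(1-q_e))$. For a vertex set $C$, let $X(C)$ and $\nu(C)$ be the sums of $X_e$ and $\nu_e$ over links with at least one end in $C$.

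We can write $\kappa$ as a sum over vertex sets $C$, and over those states of the links touching $C$ that make $C$ a component. Each summand $\pi$ is a product of factors $q_e$ or $1-q_e$. Its second derivative in $t$ is $\pi\,(X(C)^2-\sum_eX_e^2)$, with the sum over the same links. Hence

$$\phi''(t)\le\mathbb E\sum_{\text{components }C}X(C)^2\le\sum_v\omega_v\,\mathbb E\frac{X(C_v)^2}{\nu(C_v)}. \tag{6}$$

Here $C_v$ is the component of $v$, $\omega_v=\nu(\{v\})$, and isolated vertices of the multigraph are omitted. The last step uses $\nu(C)\le\sum_{v\in C}\omega_v$.

Explore from $v$, revealing the links touching $C_v$ one at a time. The partial sums of $X_e$ form a martingale. For any $x>0$, stop just before the accumulated variance would exceed $x$. This gives

$$\mathbb E\big[X(C_v)^2\,\mathbf 1\{\nu(C_v)\le x\}\big]\le x.$$

Let $N=\sum_e\nu_e$. Since $\omega_v\le\nu(C_v)\le N$, splitting into dyadic ranges bounds the last expectation in (6) by $2(1+\log_2(N/\omega_v))$. Since $\sum_v\omega_v=2N$, Jensen's inequality gives $\sum_v\omega_v\log_2(N/\omega_v)\le2N\log_2(n/2)$. Thus $\phi''(t)\le4N\log_2n$.

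Finally, $\int_0^1\nu_e\,dt=d_e(\mathrm{logit}\,p_e^+-\mathrm{logit}\,p_e^-)$. Substituting in (5) finishes the proof. □

Let $G_0$ be the multigraph of weak links obtained by contracting the strong links and discarding loops.

**Corollary 6.** *At depth $j<J$, the expected number of links of $G_0$ that are active, or are undecided with $z_{e,j}>1$, is $O(L^2\,4^{J-j}P)$.*

*Proof.* By (2), $d_e\le2p_ez$, and the difference of logits is $2\ln(1+z)$. So both counts are $O(L\sum_ep_ez\ln(1+z))$, the first by Lemma 5. If $y\le1$, then $z\ln(1+z)\le z^2\le36y^2$. If $y>1$, then $z\le6y^2\le6T$. In both cases $z\ln(1+z)=O(Ly^2)$, and $y^2=4^{J-j}\delta_e$. □

### 3.3 The algorithm

The sampler needs upper bounds on the $a_v$. We obtain them from the sampler itself, halving the additive error at each stage. Let $T(x)$ be the least $T=4^J$ with $T\ge(J+1)x$, so that $T(x)=O(x\log x)$.

**Algorithm SharedInfEst**

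1. Find the strong links and reset their probabilities to 1.
2. Set $i=0$ and $b_v=1$ for all $v$.
3. While $2^i\sum_vb_v<3n$:
   - Increase $i$ by one.
   - Make $\Theta(L)$ independent calls to Share$(T(100\cdot2^i),b)$.
   - Let $\hat a_v$ be the median, over these calls, of the fraction of cascades containing $v$.
   - Set $b_v=2\hat a_v+2^{-i}$.
4. Make $\Theta(L)$ independent calls to Share$(T(1000\cdot2^i/\epsilon^2),b)$. Return the median of their average cascade sizes.

After the first iteration each seed has $b_v\ge2$, so the loop always ends with $2^i\le3n$. The algorithm therefore has $O(L)$ stages and draws $O(L^2n/\epsilon^2)$ cascades in total.

**Theorem 7.** *With probability $1-O(1/n)$, SharedInfEst returns a value in $(1\pm\epsilon)h_G(S)$, and every call to Share satisfies $T(P+h)=\tilde O(n/\epsilon^2)$.*

*Proof.* We show by induction that, after stage $i$,

$$a_v\le b_v\le3a_v+2^{1-i}\qquad\text{for all }v. \tag{7}$$

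This holds for $i=0$. At a later stage put $\eta=2^{-i}$. By Corollary 4, each call estimates $a_v$ with variance at most $a_v\eta/100$. By Chebyshev's inequality, its error exceeds $(a_v+\eta)/2$ with probability at most $1/100$. The medians therefore have at most this error for all $v$, except with probability $1/(nL)$. This gives (7).

When the loop ends, $3n\le2^i\sum_vb_v\le3\cdot2^ih+2n$, so $2^i\ge n/(3h)$. Since $\mathrm{Var}|I|\le nh$, each final call has variance at most $3\epsilon^2h^2/1000$. Its error exceeds $\epsilon h/2$ with probability at most $12/1000$. Taking the median, and using (1) and $h_G(S)\ge1$, proves the accuracy claim.

Stage $i$ is entered only if $2^{i-1}h<3n$, so $2^ih=O(n)$ at every call. Lemma 2 and (7) give $P=O(k(h+2^{-i}n))$. Hence $2^i(P+h)=O(kn)$, which proves the second claim. □

The proof needs only that the calls in a stage are independent, and that each estimate is accurate with probability at least $0.9$. We use this slack below.

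## 4. DISTRIBUTED INFLUENCE ESTIMATION

Writing down every link in every cascade would be too expensive. We give each tree node a small graph, its *kernel*, to pass to its children. Apart from loops, the links it releases form a forest, which each leaf samples only where its cascade goes.

### 4.1 Sampling in parallel

The root receives $G_0$, and every other node receives its parent's kernel. A node at depth $j$ draws the statuses of these links. It contracts the open ones, deletes the closed ones, and releases and discards loops. Call the resulting multigraph $M$. At a leaf, $M$ has no links.

Let $Z$ be the set of links on cycles of $M$, where two parallel links form a cycle. The *core* of $M$ is its maximal subgraph of minimum degree at least 2. A *corridor* is a maximal path of bridges in the core whose inner vertices have degree 2 in the core. A corridor is *long* if more than $\ell=11L$ of its links have $z_{e,j}\le1$.

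The kernel $K$ consists of the core links outside long corridors, together with their ends. All other links of $M$ are released. They are bridges, so they form a forest $F$ on the vertices of $M$.

These objects take near-linear work and polylogarithmic time to compute. In particular, a bridge lies in the core exactly when both of its sides contain a cycle, which can be tested by subtree sums.

**Lemma 8.** *At a node of depth $j<J$:*

*(a) the expected number of links in $K$ is $\tilde O(4^{J-j}P)$;*

*(b) every path in $F$ between two distinct vertices of $K$ contains a long corridor.*

*Proof.* Let $\Gamma$ be $G_0$ without the links found closed by this node or its ancestors. We first claim that every link placed in a forest so far is a bridge of $\Gamma$. By induction this holds for the forests of proper ancestors, since deletions preserve bridges. Contract in $\Gamma$ the links found open. The resulting graph consists of $M$, discarded loops and those earlier bridges. So a bridge of $M$ is a bridge of this graph, and hence of $\Gamma$.

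Next, couple the path from the root with the uniforms $U_e$. We claim that every $e\in Z$ is active at depth $j$. It is undecided, and its cycle in $M$ lifts to a path of other non-closed links between its ends. Suppose its ends were also joined by links open at depth $j$. Together with $e$, these would form a cycle in $\Gamma$, which can contain no forest link. Every link of that path was therefore contracted or discarded as a loop. Then $e$ would be a loop, a contradiction.

Now contract each 2-edge-connected component of the core. Let $c$ be the number of these components that contain a link, so $2c\le|Z|$. In the resulting forest, all other vertices have degree at least 2. Suppressing those of degree 2 leaves a forest with at most $2c$ vertices, whose edges are the corridors. There are thus at most $|Z|$ corridors.

So $K$ has at most $(1+\ell)|Z|$ links, apart from undecided links with $z_{e,j}>1$. Corollary 6 gives (a).

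For (b), a simple path between core vertices stays in the core. If it lies in $F$, it uses only links of long corridors. Inner vertices of long corridors are not in $K$, so the path traverses one of them completely. □

Call a leaf *regular* if no long corridor released by its ancestors is entirely live. By (3), a leaf is irregular with probability at most

$$m(2/3)^\ell\le(\epsilon/n)^4. \tag{8}$$

**Lemma 9.** *A forest with independent link probabilities can be preprocessed in near-linear work and polylogarithmic time to answer the following queries, consistently, in any number of independent realizations. Given a realization and a vertex set $Q$, return the union $R$ of the live components meeting $Q$. A query takes $\tilde O(1+|R|)$ work and polylogarithmic time.*

*Proof.* We first describe a *lazy list* of independent bits. Store the bits in a balanced binary tree, recording at each node the probability that its range contains a 1. In a realization, the value of a node is the OR of its range. Draw these values from the top down, on demand. The two children of a node are drawn together, conditional on its value, and recorded in a dictionary. Simultaneous duplicate requests are merged by sorting.

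The answers have the same law as if all bits had been drawn in advance. In polylogarithmic time we can read a bit, find the nearest 1 on either side of a position, or list all the 1s. The work is $\tilde O(1)$ per operation and per item returned.

Root the forest and split it into heavy paths [21], so that a path to a root has $O(\log n)$ light links. For each heavy path, keep a lazy list marking its dead links. For each vertex, keep a lazy list marking its live light links to children.

From each vertex of $Q$, climb through $O(\log n)$ heavy paths to the top of its live component, and remove duplicates. From each top, find the live segment of the heavy path below it, and list the live light links leaving that segment downward. Repeat from their lower ends. There are $O(\log n)$ generations, and each vertex of $R$ is listed once. □

**Proposition 10.** *Share$(T,b)$ can be implemented so that, if all leaves are regular, it returns their $T$ infected sets. In that case it takes $(d+1)\cdot\mathrm{polylog}(n/\epsilon)$ parallel time, where $d$ is their largest one-way depth. Its work is then bounded by a random variable of expectation $\tilde O(m+n+T(P+\beta h))$.*

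*Proof.* Build the tree level by level, and preprocess each forest by Lemma 9. The root costs $\tilde O(m+n)$. Every other node costs $\tilde O(1)$ plus near-linear work in its parent's kernel. There are $4^j$ nodes at depth $j$, so by Lemma 8(a) the expected total is $\tilde O(m+n+T+TP)$. Also store the live-arc indicators leaving each vertex as a lazy list.

*Closure under links.* Fix a regular leaf, and let $M_j,K_j,F_j$ be the graphs on its path from the root. Define a procedure $\mathrm{Comp}_j(Q)$ that returns the union of the live components of $M_j$ meeting $Q$. For $j=J$, it returns $Q$. For $j<J$:

1. Let $X$ be the union of the live components of $F_j$ meeting $Q$.
2. Map $X\cap V(K_j)$ into $M_{j+1}$ and apply $\mathrm{Comp}_{j+1}$. Let $Y\subseteq V(K_j)$ be the preimage of the answer.
3. Return the union of the live components of $F_j$ meeting $X\cup Y$.

The graph $M_{j+1}$ arises from $K_j$ by contracting live links and removing dead links and loops. By induction, $Y$ is therefore the union of the live components of $K_j$ meeting $X$.

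By Lemma 8(b) and regularity, each live component of $F_j$ contains at most one vertex of $K_j$. Step 3 thus adds no kernel vertex outside $Y$. Its output is closed under the live links of both $F_j$ and $K_j$, so it is correct.

Each set handled consists of disjoint classes of original vertices that lie in the final answer. Mapping a set of original vertices into $M_0$, applying $\mathrm{Comp}_0$ and expanding the classes therefore costs $\tilde O(1)$ per vertex returned, and takes polylogarithmic time.

*Following arcs.* Start with $Q=S$. In each epoch, close $Q$ under live links and list the live arcs leaving the vertices just found. Let the new $Q$ consist of their heads that have not yet been reached. After epoch $t=0,1,\dots$, the reached vertices are exactly those reachable with at most $t$ arcs. Different epochs find disjoint sets. The total work for the leaf is thus $\tilde O(|I|+H)$, where $H$ counts the live arcs with tail in $I$.

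These arcs also have their heads in $I$, so $H\le\min\{m,|I|^2\}\le\sqrt m\,|I|$. For a second bound, fix $v$ and consider such an arc $u\to v$. One possibility is that $v$ is reachable without this arc; together with the arc being live, this has probability at most $r_{uv}a_v$. Otherwise the arc lies on every live path from $S$ to $v$, and at most one arc entering $v$ can do so. Summing gives $\mathbb EH\le(1+\Delta)h$.

Hence $\mathbb EH\le\beta h$. Running all leaves in parallel completes the proof. □

### 4.2 The MRC framework

We use the following simulation of Goodrich, Sitchinava and Zhang [7]. A CRCW PRAM computation with $t$ steps and at most $W$ processors and memory cells can be simulated by MapReduce machines of memory $s$. The simulation takes $O(t\log_sW)$ rounds and uses total memory $O(W\log_sW)$.

*Proof of Theorem 1.* Step 1 of the algorithm consists of $O(L)$ connectivity computations. Implement each call to Share by Proposition 10. Whenever (7) has held so far, the proof of Theorem 7 bounds the expected work of a call by some $W_0=\tilde O(m+\beta n/\epsilon^2)$, which can be computed from the input.

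Abort a call before any parallel step that would take its work above $100W_0$, and let it report that every vertex is infected. By Markov's inequality, this spoils a regular call with probability at most $1/100$. That is within the slack noted after Theorem 7.

Each cascade is irregular with probability at most $(\epsilon/n)^4$, by (8). Its one-way depth exceeds $D$ with probability at most $2(\epsilon/n)^4$, allowing for the reset of strong links. There are $O(L^2n/\epsilon^2)$ cascades, so with probability $1-O(1/n)$ neither event ever occurs.

The algorithm has $O(L)$ stages, each with $O(L)$ parallel calls. Frequencies and medians are found by sorting. This gives the stated accuracy, work and time. The processors and memory are bounded by the work, so the simulation above gives the MapReduce bounds. □

The class MRC [12] allows polylogarithmically many rounds on $O(m^{1-c})$ machines, each with memory $O(m^{1-c})$, for some $c>0$.

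**Corollary 11.** *On networks without isolated vertices, influence estimation with $\epsilon\ge1/\mathrm{polylog}(n)$ is in MRC whenever $D\le\mathrm{polylog}(n)$. In particular, it is in MRC on all symmetric networks, with total memory $\tilde O(m)$.*

*Proof.* Since $n\le2m$, the total memory in Theorem 1 is $\tilde O(m^{3/2})$, and it is $\tilde O(m)$ when $\Delta=0$. Use machines of memory $m^{4/5}$. □

## 5. THE COMPLEXITY OF CONTAGION

In the link-server model, a query returns all edges at one vertex, with their weights. Theorem 9 of [14] gives a lower bound of $\Omega(\sqrt n)$ queries by a reduction from OR. A small change to that reduction gives a linear bound, even on symmetric networks.

**Theorem 12.** *Let $\epsilon<1/3$ and let $n$ be even. Estimating influence within $1\pm\epsilon$ with success probability $2/3$ requires $\Omega(n)$ link-server queries, even on symmetric networks with weights in $\{0,1\}$. If weights are read one at a time, $\Omega(m)$ reads are required.*

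*Proof.* Take two paths $x_1,\dots,x_{n/2}$ and $x'_1,\dots,x'_{n/2}$ with weights 1, and use the seed $x_1$. Give the pair $\{x_i,x'_i\}$ weight $\xi_i\in\{0,1\}$. The influence is $n/2$ if all $\xi_i$ vanish, and $n$ otherwise. An estimate with $\epsilon<1/3$ distinguishes the two cases.

Each query reveals one $\xi_i$, and computing the OR of $N$ bits with bounded error takes $\Omega(N)$ queries [17]. For the second claim, place the unknown bits on $\Theta(m)$ pairs between the two paths. □

**The dependence on $D$.** Consider an instance of directed $s$–$t$ reachability. Reduce its in-degrees to at most 2 using binary trees, and let $N$ be the resulting number of vertices. Attach a directed path of $2N$ new vertices to $t$, and give every edge weight 1.

This network has $\Delta\le2$. The influence of $s$ is at most $N$ if $t$ is unreachable, and at least $2N$ otherwise. Removing the factor $D+1$ from Theorem 1 would therefore solve directed reachability with near-linear work in polylogarithmic time. We know of no published algorithm that does this; see [2, 9] for the work–depth bounds known to us.
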